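# EXACT ERROR EXPONENTS FOR TESTING AND NONPARAMETRIC REGRESSION UNDER NEGATIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two lists of $n$ marginal laws on the line, with $\chi^2$-divergences uniformly bounded in both directions. We show that the minimax error of testing between them, over all negatively associated joint laws, is $\exp\{-H+O(H^{3/4}+\log n)\}$. The same holds under negative superadditive and negative orthant dependence. Here $H$ is the Chernoff information computed after projecting all likelihood ratios on the nondecreasing functions, or all on the nonincreasing functions, whichever gives more. We apply this to equispaced regression with a known error density whose shifts satisfy such a $\chi^2$ bound. For every compact class of continuous functions and all but countably many accuracies, we obtain the exact minimax exponent of pointwise and uniform estimation. If the density is also positive with finite Fisher information, we find the critical radius for complete consistency over a Lipschitz class at an interior point.

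*Mathematics subject classification (2020):* 62G08, 62C20, 60E15, 60F10.

*Keywords and phrases:* Negative association, negatively superadditive dependence, complete consistency, Chernoff information, isotonic projection.

## 1. Introduction

We study the regression model

$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad t_{ni}=i/n,\quad 1\le i\le n, \tag{1.1}$$

where $g$ is an unknown function on $[0,1]$. The errors have a known common density $f$. Their joint law is only known to be negatively dependent in one of the following senses.

DEFINITION 1.1 (Joag-Dev and Proschan 1983). A random vector $X$ is *negatively associated* (NA) if $\mathrm{Cov}(u(X_A),v(X_B))\le0$ for all disjoint index sets $A,B$ and all bounded nondecreasing $u,v$.

DEFINITION 1.2 (Hu 2000). Let $X^*$ have independent coordinates with the same marginals as $X$. Then $X$ is *negatively superadditive dependent* (NSD) if $\mathrm E\phi(X)\le \mathrm E\phi(X^*)$ whenever the expectations exist and $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$. It is *negatively orthant dependent* (NOD) if this comparison holds for indicators of upper and lower orthants.

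NA implies NSD (Christofides and Vaggelatou 2004), and NSD implies NOD.

Consistency under NSD errors has been studied for several estimators. Wang et al. (2014) and Shen et al. (2015) treated weighted estimators, and Yu et al. (2019) treated wavelet thresholding. Ding and Jiang (2023) proved that the linear wavelet estimator is completely consistent, that is, $\sum_n\mathrm P(|g_n(t)-g(t)|>\delta)<\infty$, under a moment of order $5/2$. These proofs rest on inequalities that negatively dependent variables share with independent ones. They leave open how small the error probabilities can be made by *any* estimator, and whether negatively dependent data are really as informative as independent data.

For independent data the benchmark is the information of Chernoff (1952). Korostelev (1996) and Puhalskii and Spokoiny (1998) developed the corresponding minimax theory for nonparametric problems. We find its counterpart under negative dependence. To first order in the exponent, only monotone statistics carry information, and the answer is the same for NA, NSD and NOD. It can be smaller than the independent answer by an arbitrarily large factor.

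The main difficulty is to construct uninformative laws that are exactly NA and have exactly the prescribed marginals. We give two constructions. The first inserts a given measure into an NA law at a polynomial cost (Lemma 3.2). Perturbations of strictly NA laws were considered earlier, for topological purposes, by Root and Kon (2023). The second spreads out the order statistics of an independent sample (Lemma 3.5). It leads to the antitonic information, which Feng et al. (2024) introduced as the efficiency bound for convex M-estimators with independent errors.

We also use the tilting argument of Shannon, Gallager and Berlekamp (1967), and the methods of Huber (1968) and Birgé (1983) for building estimators from tests.

Section 2 states the results, Section 3 contains the lemmas, Section 4 the proofs, and Section 5 some examples. Below, $C$ is an absolute constant and $C_K$, $C_f$ depend only on their subscripts. Their values may change from line to line. We write $x^+=\max(x,0)$ and use $\le_{st}$ for stochastic order. All sets and functions are Borel.

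## 2. Assumptions and main results

Let $\mathcal N$ be any one of the classes NA, NSD and NOD. We use the following assumptions.

**(A1)** For $1\le i\le n$, the laws $P_i,Q_i$ on $\mathbb R$ are mutually absolutely continuous, and $\ell_i=dQ_i/dP_i$ satisfies $\int\ell_i^2\,dP_i\le K$ and $\int\ell_i^{-1}dP_i\le K$.

**(A2)** $f>0$ a.e., and $\sup_{|\theta|\le\theta_0}\int f(x-\theta)^2/f(x)\,dx<\infty$ for every $\theta_0$.

**(A3)** $f$ is positive and absolutely continuous, and $I(f)=\int f'^2/f<\infty$.

REMARK 2.1. Some condition like (A1) is needed, since one observation separates mutually singular laws. Assumption (A2) requires neither moments nor continuity. It holds for normal, Laplace, logistic and Student densities, and for every density within constant factors of one of them.

Let $L_i^+$ and $L_i^-$ be the projections of $\ell_i$ in $L^2(P_i)$ on the cones of nondecreasing and nonincreasing functions. Put

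$$Z_i^\pm(\alpha)=\int (L_i^\pm)^\alpha dP_i,\qquad H^\pm=\max_{0\le\alpha\le1}\Big\{-\sum_{i=1}^n\log Z_i^\pm(\alpha)\Big\},\qquad H=\max(H^+,H^-).$$

The minimax testing error is

$$R_n=\inf_{0\le\varphi\le1}\Big\{\sup_\mu\int\varphi\,d\mu+\sup_\nu\int(1-\varphi)\,d\nu\Big\},$$

where $\mu$ and $\nu$ range over the laws in $\mathcal N$ with marginals $(P_i)$ and $(Q_i)$ respectively.

**THEOREM 2.1.** *Assume (A1) and $n\ge2$. Then*

$$\exp\{-H-C_K(H^{3/4}+\log n)\}\le R_n\le 2e^{-H}.$$

*In particular, $-\log R_n\sim H$ whenever $K$ is fixed and $H/\log n\to\infty$.*

REMARK 2.2. Let $P_i=P$ and $Q_i=Q\ne P$ for all $i$. By Lemma 3.3(i) and the strict Jensen inequality, $H/n$ equals the classical Chernoff information if $dQ/dP$ is monotone, and is strictly smaller otherwise.

For model (1.1), a class $\mathcal G$ and a nonempty set $T\subset[0,1]$, define

$$p_n(\delta)=\inf_{\hat g}\ \sup_{g\in\mathcal G}\ \sup_{\varepsilon}\ \mathrm P\Big(\sup_{t\in T}|\hat g(t)-g(t)|>\delta\Big).$$

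The infimum is over all estimators. The inner supremum is over error vectors in $\mathcal N$ with marginal density $f$.

For $\theta\ge0$, let $L_\theta$ be the nondecreasing projection of $f(\cdot-\theta)/f$ in $L^2(f)$. For $v\in C[0,1]$, set

$$z_\alpha(\theta)=\int L_\theta^\alpha f,\qquad \Gamma(v)=\max_{0\le\alpha\le1}\int_0^1-\log z_\alpha\big(v(x)^+\big)\,dx .$$

**THEOREM 2.2.** *Assume (A2), and let $\mathcal G$ be a nonempty compact subset of $C[0,1]$. With $\inf\emptyset=\infty$, put*

$$\mathcal E(\delta)=\inf\Big\{\max\big(\Gamma(g-h),\Gamma(h-g)\big):\ g,h\in\mathcal G,\ \sup_T|g-h|>2\delta\Big\}.$$

*Then for every $\delta>0$,*

$$\mathcal E(\delta-)\le\liminf_{n\to\infty}\frac{-\log p_n(\delta)}n\le\limsup_{n\to\infty}\frac{-\log p_n(\delta)}n\le\mathcal E(\delta).$$

*Since $\mathcal E$ is nondecreasing, the limit equals $\mathcal E(\delta)$ for all but countably many $\delta$.*

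The last theorem lets the accuracy shrink. Its second part covers the scale of complete consistency, where the term $\log n$ in Theorem 2.1 is no longer negligible. Let $F$ be the distribution function of $f$, let $J=f\circ F^{-1}$, and let $\hat J$ be the least concave majorant of $J$ on $[0,1]$. The antitonic information is $I_*(f)=\int_0^1(\hat J')^2$.

**THEOREM 2.3.** *Assume (A2). Let $\mathcal G$ consist of all $M$-Lipschitz functions, $M>0$, and let $T=\{t\}\subset(0,1)$.*

*(i) For $n\ge2$ and $0<\delta\le1$, put $v_i=2(\delta-M|t_{ni}-t|)^+$ and $H_n=\max_\alpha\{-\sum_i\log z_\alpha(v_i)\}$. Then*

$$\exp\{-H_n-C_f(H_n^{3/4}+\log n)\}\le p_n(\delta)\le2e^{-H_n}.$$

*(ii) Suppose also that (A3) holds, $\delta_n\to0$ and $n\delta_n^3\to\infty$. Then*

$$-\log p_n(\delta_n)\sim\frac{I_*(f)}{3M}\,n\delta_n^3 .$$

*Hence $\sum_n p_n\big(c(\log n/n)^{1/3}\big)$ converges if $c^3>3M/I_*(f)$ and diverges if $0<c^3<3M/I_*(f)$.*

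REMARK 2.3. Ding and Jiang (2023) allow unknown, stochastically dominated marginals, and their rows are distributed as the initial segments of one sequence. Here $f$ is known, and the unfavourable joint laws may depend on $n$ and $g$. In Theorem 2.3(ii), however, the constant is approached arbitrarily closely by fixed NA sequences made of independent, identically distributed blocks.

## 3. Some lemmas

We begin with standard facts; see Joag-Dev and Proschan (1983), Harris (1960) and Steele (1986). Part (i) follows by integrating the orthant inequalities.

**LEMMA 3.1.** *(i) If $X$ is NOD and the functions $u_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathrm E\prod u_i(X_i)\le\prod\mathrm Eu_i(X_i)$.*

*(ii) A concatenation of independent NA vectors is NA.*

*(iii) (Harris) Two bounded nondecreasing functions of independent variables have nonnegative covariance.*

*(iv) (Efron–Stein) A bounded function $u$ of independent variables satisfies $\mathrm{Var}\,u\le\sum_i\mathrm E\,\mathrm{Var}_iu$, where $\mathrm{Var}_i$ is the variance in the $i$th variable.*

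The next lemma is the key construction. A set is called *monotone* if its indicator is nondecreasing or nonincreasing.

**LEMMA 3.2.** *Let $n\ge2$ and let $\pi=P_1\otimes\dots\otimes P_n$ be a product law on $\mathbb R^n$. Let $\sigma$ be a nonnegative measure with $\sigma(E)\le\pi(E)$ for every monotone $E$, whose marginals satisfy $\sigma_i\le P_i$ as measures. Then there is an NA law $\mu$ with marginals $P_1,\dots,P_n$ such that*

$$\mu\ge\frac{\sigma}{10n^3}.$$

*Proof.* Put $s_i(x)=P_i((-\infty,x_i))-P_i((x_i,\infty))$. Then $|s_i|\le1$, and $\int_Es_i\,dP_i=P_i(E)(1-P_i(E))$ for every increasing $E\subset\mathbb R$. In particular $s_i$ has mean zero.

Let $h_i=d\sigma_i/dP_i\in[0,1]$ and $\kappa=1/(10n^3)$. Define

$$\mu_0=\Big(1-n^{-2}\sum_{i<j}s_is_j\Big)\pi,\qquad r(x)=\sum_ih_i(x_i)-(n-1)\sigma(\mathbb R^n),\qquad \mu=\mu_0-\kappa r\pi+\kappa\sigma .$$

The Farlie–Gumbel–Morgenstern law $\mu_0$ has marginals $P_i$, and its density with respect to $\pi$ lies in $[1/2,3/2]$. Also $|r|\le n$, and $r\pi$ has the same marginals as $\sigma$. So $\mu$ is a probability law with marginals $P_i$, and $\mu\ge\kappa\sigma$.

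To prove NA, it suffices to consider nondecreasing indicators $u,v$ depending on complementary index sets $A,B$. Write $\mathrm E$ for integration against $\pi$, and let $\Pi=\mathrm{Var}_\pi u\,\mathrm{Var}_\pi v$. If $\Pi=0$, then $u$ or $v$ is $\mu$-a.s. constant, because $\sigma$ vanishes on $\pi$-null monotone sets. So assume $\Pi>0$, and put

$$I_u=\sum_{i\in A}\mathrm E(us_i),\qquad J_u=\sum_{i<j,\ i,j\in A}\mathrm E(us_is_j).$$

Integrating $us_i$ in $x_i$ alone gives $\mathrm{Var}_iu\ge0$. Hence $I_u\ge\mathrm{Var}_\pi u$ by Lemma 3.1(iv). For the same reason $|\mathrm E(us_is_j)|\le\mathrm E(us_i)$, so $|J_u|\le|A|I_u/2$. The analogous bounds hold for $v$. Expanding, and using $|A||B|\le n^2/4$, we get

$$\mathrm{Cov}_{\mu_0}(u,v)=-n^{-2}I_uI_v-n^{-4}J_uJ_v\le-\tfrac{15}{16}n^{-2}\Pi. \tag{3.1}$$

Let $E_{ab}=\{u=a,v=b\}$. Under any law $\lambda$, the covariance of $u$ and $v$ is $\lambda(E_{11})\lambda(E_{00})-\lambda(E_{10})\lambda(E_{01})$. Under $\pi$ both products equal $\Pi$.

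Put $m_{ab}=\mu_0(E_{ab})/\pi(E_{ab})\in[1/2,3/2]$ and $d=\kappa(n+1)\le0.15\,n^{-2}$. The sets $E_{11}$ and $E_{00}$ are monotone, so $\mu(E_{aa})\le(m_{aa}+d)\pi(E_{aa})$. For $a\neq b$ we have $\mu(E_{ab})\ge(m_{ab}-d)\pi(E_{ab})$. By (3.1),

$$\frac{\mathrm{Cov}_\mu(u,v)}\Pi\le(m_{11}+d)(m_{00}+d)-(m_{10}-d)(m_{01}-d)\le-\tfrac{15}{16}n^{-2}+6d<0.\qquad\square$$

Parts (i) and (ii) of the following lemma are familiar from isotonic regression (Robertson et al. 1988). By reflection, the lemma has an analogue for $L^-$.

**LEMMA 3.3.** *Let the pair $P,Q$ satisfy (A1), and write $L=L^+$ and $Z=Z^+$.*

*(i) $\int h(L)\,dQ=\int Lh(L)\,dP$ for all $h\ge0$. Moreover $L>0$ a.s., $\int L^2dP\le K$ and $\int L^{-1}dP\le K$.*

*(ii) $\int_{(x,\infty)}h(L)\,dQ\le\int_{(x,\infty)}Lh(L)\,dP$ for all $x$ and all $h\ge0$.*

*(iii) $K^{-\min(\alpha,1-\alpha)}\le Z(\alpha)\le1$. For $0<\alpha<1$,*

$$Z(\alpha)=\min_u\Big\{(1-\alpha)\int u^\alpha dP+\alpha\int u^{\alpha-1}dQ\Big\}, \tag{3.2}$$

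*where $u$ is nondecreasing and a.s. positive and finite.*

*(iv) For fixed $K$, $\log Z(\alpha)$ is uniformly continuous in $(P,Q)$ for the Kolmogorov distance, uniformly in $\alpha\in[0,1]$.*

*Proof.* If $h$ is bounded and Lipschitz, then $L+ah(L)$ is nondecreasing for small $|a|$. Thus $\int(\ell-L)h(L)\,dP=0$, which means $L=\mathrm E_P(\ell\mid L)$. This and Jensen's inequality give (i).

For (ii) we may take $h$ bounded. Write

$$1_{(x,\infty)}h(L)=h(L(x))1_{(x,\infty)}+\big[h(L)-h(L(x))\big]1_{\{L>L(x)\}},$$

and integrate against $(\ell-L)\,dP$. The first term is nondecreasing, so its integral is nonpositive by the projection property. The second integrates to zero by (i).

We have $Z(\alpha)=\int(L^{-1})^{-\alpha}dP=\int L^{\alpha-1}dQ$, with $\int L\,dP=1$ and $\int L\,dQ\le K$. Jensen's inequality gives the bounds in (iii). By (ii), $\int u^{\alpha-1}dQ\ge\int Lu^{\alpha-1}dP$. Also $(1-\alpha)u^\alpha+\alpha Lu^{\alpha-1}\ge L^\alpha$. Both are equalities for $u=L$, which proves (3.2).

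For (iv), the bounds in (iii) handle $\alpha$ near $0$ and $1$. Let $\alpha\in[\eta,1-\eta]$. Truncating $u$ to $[1/b,b]$ raises the expression in (3.2) by at most $b^{-\eta}$. After truncation both integrands are monotone with variation at most $b$. So moving $P$ and $Q$ by at most $d$ changes $Z(\alpha)$ by at most $b^{-\eta}+bd$. Since $Z\ge1/K$, (iv) follows. $\square$

**LEMMA 3.4.** *Assume (A2), and let $P,Q$ have densities $f(\cdot-a)$ and $f(\cdot-a-\theta)$. Then*

$$Z^+(\alpha)=z_\alpha(\theta^+),\qquad Z^-(\alpha)=z_{1-\alpha}\big((-\theta)^+\big).$$

*On bounded sets of $\theta$, $\log z_\alpha(\theta^+)$ is uniformly continuous in $\theta$, uniformly in $\alpha$.*

*Proof.* If $\theta\le0$, then $Q\le_{st}P$ and hence $L^+=1$. This gives the first formula. The second follows on replacing $u$ by $1/u$ in (3.2) and exchanging $P$ and $Q$. Continuity follows from Lemma 3.3(iv). $\square$

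The remaining lemmas are needed only for Theorem 2.3(ii).

**LEMMA 3.5.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. with a continuous law, with ranks $\rho_1,\dots,\rho_m$. If $a_1\le\dots\le a_m$, then the variables $S_i=\xi_i+a_{\rho_i}$ are NA.*

*Proof.* Let $u,v$ be bounded nondecreasing functions on complementary index sets $A,B$. Since $S$ is exchangeable, we may symmetrize $u$ and $v$ without changing their covariance.

Let $\xi_{A,j}$ be the $j$th smallest entry of $\xi_A$. Almost surely, the $j$th smallest entry of $S_A$ is

$$\xi_{A,j}+a_{j+N_j},\qquad N_j=\#\{k\in B:\xi_k<\xi_{A,j}\}.$$

This is nondecreasing in $\xi_A$ and nonincreasing in $\xi_B$. The same holds with $A$ and $B$ exchanged. Thus $u(S_A)$ and $-v(S_B)$ are nondecreasing functions of the independent variables $(\xi_A,-\xi_B)$. Apply Lemma 3.1(iii). $\square$

We use three facts from Feng et al. (2024, Lemma 1 and Theorem 2), valid for absolutely continuous densities with finite Fisher information. First, $\hat J'$ is the $L^2(0,1)$ projection of $J'=(f'/f)\circ F^{-1}$ on the nonincreasing functions. Second, $0<I_*(f)\le I(f)$, with equality exactly when $f$ is log-concave. Third,

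$$I_*(f)=\sup_\psi\Big\{-2\int\psi f'-\int\psi^2f\Big\}, \tag{3.3}$$

where $\psi\in L^2(f)$ is nondecreasing. The functional is continuous on $L^2(f)$, so we may require $\psi'\in C_c^\infty$. Below we write $I(r)=\int r'^2/r$ also for subprobability densities.

**LEMMA 3.6.** *Assume (A3) and let $\gamma>0$. There are densities $q,k$, an integer $m$, numbers $a_1\le\dots\le a_m$ and $\lambda\in(0,1)$ with the following property. Construct $S$ as in Lemma 3.5 from $\xi_i\sim q$. Let $\zeta\sim k$ be independent of $S$, and let $p$ be the density of $S_1+\zeta$. Then $r=f-\lambda p$ is positive, and*

$$I(q)\le I_*(f)+\gamma,\qquad I(r)\le\gamma,\qquad I(k)<\infty .$$

*Proof.* Choose $0\le\chi\le1$ with $\sqrt\chi$ smooth, equal to $1$ on $[-1,1]$ and positive exactly on $(-2,2)$. Fix $s\in(0,1)$ with $2sI(f)<\gamma$. Put

$$\chi_b=\chi(\cdot/b),\qquad c_b=\int\chi_bf,\qquad f_b=\chi_bf/c_b,\qquad\lambda=(1-s)c_b.$$

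The function $r_b=f-\lambda f_b$ is at least $sf$. As $b\to\infty$,

$$I(r_b)\le2\int\big(1-(1-s)\chi_b\big)\frac{f'^2}f+\frac{2\|\chi'\|_\infty^2}{sb^2}\longrightarrow2sI(f).$$

Let $F_b$ be the distribution function of $f_b$, and let $J_b=f_b\circ F_b^{-1}$. Then $J_b\to J$ pointwise, and $\|J_b'\|_2^2=I(f_b)\to I(f)=\|J'\|_2^2$. So $J_b'\to J'$ weakly, and hence strongly, in $L^2$. Projections are contractions, so $I_*(f_b)\to I_*(f)$. Fix $b$ with $I(r_b)<\gamma$ and $I_*(f_b)\le I_*(f)+\gamma$.

Define a law $G$ by $G^{-1}(u)=\int_0^u dw/\hat J_b(w)$. Since $(F_b^{-1})'=1/J_b\ge1/\hat J_b$, the function $G^{-1}$ is bounded, and $a=F_b^{-1}-G^{-1}$ is continuous, bounded and nondecreasing. The density $q=\hat J_b\circ G$ of $G$ satisfies $I(q)=I_*(f_b)$.

Take $a_j=a(j/(m+1))$. As $m\to\infty$, we have $\rho_1/(m+1)\to G(\xi_1)$ a.s. Therefore $S_1$ stays bounded and converges to $F_b^{-1}(G(\xi_1))$, which has density $f_b$.

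Let $k$ be proportional to $\chi(\cdot/\tau)$. Let first $m\to\infty$ and then $\tau\to0$. Then $p\to f_b$ in the Sobolev space $W^{1,2}(\mathbb R)$, hence uniformly, with supports in a fixed compact interval. On that interval $r_b$ is bounded away from zero. So eventually $r>0$, and $I(r)\to I(r_b)<\gamma$. $\square$

The last lemma is a classical moderate deviation bound, which we prove for completeness. Write $\mathcal A(\mu,\nu)$ for the total mass of $\mu\wedge\nu$.

**LEMMA 3.7.** *Let $q$ be an absolutely continuous density with $I(q)<\infty$, and put $q_\theta=q(\cdot-\theta)$. If $\max_i|v_i|\to0$ and $V=\sum_iv_i^2\to\infty$, then*

$$\mathcal A\Big(\bigotimes_i q,\bigotimes_i q_{v_i}\Big)\ge\exp\{-(1+o(1))I(q)V/8\}.$$

*Proof.* As $\theta\to0$, $(\sqrt{q_\theta}-\sqrt q)/\theta\to-(\sqrt q)'$ in $L^2$. Hence $\beta(\theta)=\int\sqrt{qq_\theta}=1-(1+o(1))I(q)\theta^2/8$.

Let $l_\theta=\log(q_\theta/q)$. The inequality $y\log^2y\le(y-1)^2$ gives $\int\sqrt{qq_\theta}\,l_\theta^2=O(\theta^2)$. Since $\int(q_\theta-q)=0$,

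$$\int\sqrt{qq_\theta}\,l_\theta=\int(\sqrt{q_\theta}-\sqrt q)^2\,d\big(\sqrt{q_\theta/q}\big),\qquad d(y)=\frac{2y\log y-y^2+1}{(y-1)^2},$$

where both integrals are Lebesgue integrals. The function $d$ extends continuously to $[0,\infty]$ with $d(1)=0$, and $(\sqrt q)'=0$ a.e. on $\{q=0\}$. So this integral is $o(\theta^2)$.

Taking expectations under the product of the densities $\sqrt{qq_{v_i}}/\beta(v_i)$, we have

$$\mathcal A=\prod_i\beta(v_i)\cdot\mathrm E\exp\Big(-\tfrac12\Big|\sum_il_{v_i}\Big|\Big),\qquad \mathrm E\Big|\sum_il_{v_i}\Big|\le o(V)+O(\sqrt V).$$

Jensen's inequality finishes the proof. $\square$

## 4. Proofs of the main results

*Proof of Theorem 2.1.* Decide for $(Q_i)$ when $\prod_iL_i^+(X_i)>1$. By Markov's inequality and Lemmas 3.1(i) and 3.3(i), all NOD laws $\mu,\nu$ with the given marginals satisfy

$$\mu\Big(\prod_iL_i^+>1\Big)\le\prod_iZ_i^+(\alpha),\qquad \nu\Big(\prod_iL_i^+\le1\Big)\le\prod_i\int(L_i^+)^{\alpha-1}dQ_i=\prod_iZ_i^+(\alpha). \tag{4.1}$$

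So each error is at most $e^{-H^+}$. The same argument applies to $L^-$, and the upper bound follows.

For the lower bound we construct one measure $\sigma$ that satisfies the hypotheses of Lemma 3.2 for both $\pi_P=\bigotimes P_i$ and $\pi_Q=\bigotimes Q_i$.

*Step 1: a coupling.* Put $\eta=\min(1/4,H^{-1/4})$. The functions $\Lambda^\pm=\sum_i\log Z_i^\pm$ are convex, vanish at $0$ and $1$, and are at least $-H$. Let $\alpha_\pm$ minimize $\Lambda^\pm$ on $[\eta,1-\eta]$. Define probability laws

$$A_i^\pm=\frac{(L_i^\pm)^{\alpha_\pm}}{Z_i^\pm(\alpha_\pm)}P_i,\qquad B_i^\pm=\frac{(L_i^\pm)^{\alpha_\pm-1}}{Z_i^\pm(\alpha_\pm)}Q_i .$$

The displayed densities are monotone, so

$$A_i^-\le_{st}P_i\le_{st}A_i^+,\qquad B_i^+\le_{st}Q_i\le_{st}B_i^-.$$

Lemma 3.3(ii) and its reflection give $B_i^+\le_{st}A_i^+$ and $A_i^-\le_{st}B_i^-$. Thus each of $A_i^-,B_i^+$ is stochastically below each of $A_i^+,B_i^-$.

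Let $U_1,\dots,U_n$ be independent uniform variables, and let $a_i^\pm,b_i^\pm$ be the $U_i$-quantiles of $A_i^\pm,B_i^\pm$. The vector $X=a^-\vee b^+$ satisfies, coordinatewise,

$$a^-\le X\le a^+,\qquad b^+\le X\le b^-. \tag{4.2}$$

*Step 2: four likelihood ratios.* Fix a sign and omit it from the notation. By Lemma 3.3(i), $W=\sum_i\log L_i$ has the same law under $\bigotimes A_i$ and $\bigotimes B_i$. Its mean is $\Lambda'(\alpha)$ and its variance is $\Lambda''(\alpha)$. Moreover

$$\log\frac{d\bigotimes A_i}{d\pi_P}=\alpha W-\Lambda(\alpha),\qquad\log\frac{d\bigotimes B_i}{d\pi_Q}=(\alpha-1)W-\Lambda(\alpha). \tag{4.3}$$

If $\alpha$ is interior, then $\Lambda'(\alpha)=0$. If $\alpha=\eta$, convexity gives $0\le\Lambda'(\alpha)\le2H$. If $\alpha=1-\eta$, it gives $-2H\le\Lambda'(\alpha)\le0$. In every case both variables in (4.3) have mean at most $(1+2\eta)H$.

For $y>0$ and $\alpha\in[\eta,1-\eta]$,

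$$y^\alpha\log^2y\le C\eta^{-2}(\sqrt y-1)^2,$$

as one checks separately on $(0,1/4)$, $[1/4,4]$ and $(4,\infty)$. Since $Z_i\ge1/K$ and $\int(\sqrt{L_i}-1)^2dP_i=2(1-Z_i(1/2))$,

$$\Lambda''(\alpha)\le CK\eta^{-2}\sum_i\big(1-Z_i(1/2)\big)\le CK\eta^{-2}H=:V.$$

Set

$$D=(1+2\eta)H+4\sqrt V\le H+C_K(H^{3/4}+1).$$

Let $\Omega_1$ be the event that the four log-likelihood ratios (4.3), evaluated at $a^\pm$ and $b^\pm$ respectively, are all at most $D$. Chebyshev's inequality gives $\mathrm P(\Omega_1)\ge3/4$.

*Step 3: the marginals.* Let $M_i$ be the law of $X_i$, and let $m_i=P_i\wedge Q_i$ be the minimum of the two measures. As measures, $M_i\le A_i^-+B_i^+$. The Cauchy–Schwarz inequality and Lemma 3.3 give

$$M_i(E)\le K^{3/2}\big(P_i(E)^{1/2}+Q_i(E)^{1/2}\big).$$

Split $E$ according to whether $\ell_i<1$ and use Cauchy–Schwarz with (A1). This gives $P_i(E),Q_i(E)\le2(Km_i(E))^{1/2}$. Therefore

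$$M_i(E)\le3K^2m_i(E)^{1/4}.$$

Put $\tau=(12K^2n)^4$ and $E_i=\{dM_i/dm_i>\tau\}$. Then $m_i(E_i)\le1/\tau$, so $M_i(E_i)\le1/(4n)$. Hence the event $\Omega=\Omega_1\cap\{X_i\notin E_i\text{ for all }i\}$ has probability at least $1/2$.

*Step 4: insertion.* Define

$$\sigma(E)=\tau^{-1}e^{-D}\,\mathrm P(X\in E,\ \Omega).$$

By Step 3, $\sigma_i\le m_i$. If $E$ is increasing, then (4.2) and Step 2 give

$$\sigma(E)\le e^{-D}\,\mathrm P(a^+\in E,\ \Omega_1)\le\pi_P(E).$$

Using $b^-$ instead of $a^+$ gives $\sigma(E)\le\pi_Q(E)$. For decreasing $E$, use $a^-$ and $b^+$.

Lemma 3.2 now gives NA laws $\mu$ and $\nu$, with marginals $(P_i)$ and $(Q_i)$, which both dominate $\sigma/(10n^3)$. Every test $\varphi$ therefore satisfies

$$\int\varphi\,d\mu+\int(1-\varphi)\,d\nu\ge\frac{\sigma(\mathbb R^n)}{10n^3}\ge\frac{e^{-D}}{20n^3\tau}.$$

This is the required lower bound. $\square$

*Proof of Theorem 2.2.* For continuous $g,h$, let $P_i,Q_i$ be the laws of $Y_{ni}$ under $g$ and $h$. By (A2), they satisfy (A1) with $K$ independent of $n$. Lemma 3.4 and Riemann sums give

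$$H^+/n\to\Gamma(h-g),\qquad H^-/n\to\Gamma(g-h). \tag{4.4}$$

Suppose $g,h\in\mathcal G$ and $\sup_T|g-h|>2\delta$. Any estimator defines a test, which decides for $g$ when $\sup_T|\hat g-g|\le\delta$. Hence $2p_n(\delta)\ge R_n$. Theorem 2.1 and (4.4) show that the upper limit is at most $\mathcal E(\delta)$.

For the other direction, fix $0<\delta_1<\delta$ and $0<\eta<\delta-\delta_1$. Let $g_1,\dots,g_N\in\mathcal G$ be an $\eta$-net in the uniform norm. Order each pair with $\sup_T|g_j-g_k|>2\delta_1$ so that $\Gamma(g_k-g_j)\ge\mathcal E(\delta_1)$. For this pair, apply the test (4.1) between the regression functions $g_j+\eta$ and $g_k-\eta$.

The test is nondecreasing in the observations. Its two error bounds therefore hold for all $g\le g_j+\eta$ and all $g\ge g_k-\eta$ respectively. By (4.4) and Lemma 3.4, each error is at most

$$\exp\{-n(\mathcal E(\delta_1)-\omega(\eta)-o(1))\}, \tag{4.5}$$

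where $\omega(\eta)\to0$ as $\eta\to0$ and $\omega$ does not depend on the pair.

Any two net points that lose none of their tests differ by at most $2\delta_1$ on $T$. Let $\hat g$ be the average of the pointwise maximum and minimum of these net points, and let $\hat g=0$ if there are none.

A net point within $\eta$ of the true $g$ loses some test with probability at most $N$ times (4.5). If it loses none, then $\sup_T|\hat g-g|\le\delta_1+\eta<\delta$. Now let $n\to\infty$, then $\eta\to0$, and then $\delta_1\uparrow\delta$. $\square$

*Proof of Theorem 2.3.* (i) Define

$$\Psi(a)=\sum_{i:\,v_i>0}\log L_{v_i}(Y_{ni}-a+v_i/2),\qquad\hat g(t)=\sup\{a:\Psi(a)>0\}.$$

The function $\Psi$ is nonincreasing. For $v_i>0$, the Lipschitz condition gives $|g(t_{ni})-g(t)|\le\delta-v_i/2$. Hence

$$\hat g(t)>g(t)+\delta\ \Rightarrow\ \prod_iL_{v_i}(\varepsilon_{ni})>1,\qquad \hat g(t)<g(t)-\delta\ \Rightarrow\ \prod_iL_{v_i}(\varepsilon_{ni}+v_i)\le1.$$

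By (4.1), each event has probability at most $e^{-H_n}$. Infinite values of $\hat g(t)$ are included in these events and may be replaced by $0$.

For the lower bound, take $\delta'>\delta$ and apply Theorem 2.1 to the pair

$$g_\pm(x)=\pm(\delta'-M|x-t|)^+, \tag{4.6}$$

with $g_-$ as the first hypothesis. Here $H^-=0$. By Lemma 3.4, $H^+\to H_n$ as $\delta'\downarrow\delta$. Since $2p_n(\delta)\ge R_n$, part (i) follows.

(ii) With $\delta=\delta_n$ we have $\max_iv_i\to0$ and

$$V=\sum_iv_i^2\sim\frac{8n\delta_n^3}{3M}\to\infty.$$

Let $\psi$ be nondecreasing with $\psi'\in C_c^\infty$, and let $\varepsilon\sim f$. In (3.2), take $\alpha=1/2$ and the best constant multiple of $u=e^{\theta\psi}$. This gives

$$-\log z_{1/2}(\theta)\ge-\tfrac12\log\Big(\mathrm Ee^{\theta\psi(\varepsilon)/2}\,\mathrm Ee^{-\theta\psi(\varepsilon+\theta)/2}\Big)=\frac{\theta^2}8\big(2\mathrm E\psi'(\varepsilon)-\mathrm{Var}\,\psi(\varepsilon)\big)+O(\theta^3).$$

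By (3.3) and part (i),

$$-\log p_n(\delta_n)\ge(1-o(1))I_*(f)V/8.$$

For the reverse inequality, fix $\gamma>0$ and take the objects of Lemma 3.6. Concatenate independent copies of $(S_1,\dots,S_m)$ into an infinite sequence. Independently for each $i$, set

$$\varepsilon_i=\begin{cases}S_i+\zeta_i&\text{with probability }\lambda,\\ W_i&\text{with probability }1-\lambda,\end{cases}$$

where $\zeta_i\sim k$ and $W_i\sim r/(1-\lambda)$ are independent of everything else. Each $\varepsilon_i$ has density $\lambda p+r=f$.

This sequence is NA. Indeed, given $S$, nondecreasing functions of disjoint groups of the $\varepsilon_i$ are independent. Their conditional means are nondecreasing functions of the corresponding groups of the $S_i$. Lemmas 3.5 and 3.1(ii) then apply.

Use the pair (4.6) with $\delta'=(1+1/n)\delta_n$, and now let $v_i=g_+(t_{ni})-g_-(t_{ni})$. This does not change the asymptotics of $V$. After subtracting $g_-$, we must distinguish $\varepsilon$ from $\varepsilon+v$. Extend $v$ by zeros to complete the last block. Let $\bar v_i$ be the value of $v$ at the first index of the block containing $i$. For large $n$ we have $|v_i-\bar v_i|\le2Mm/n$, so $\sum_i(v_i-\bar v_i)^2\to0$.

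A common shift does not change the ranks in a block. Hence $\varepsilon+v$ is a function, not depending on $v$, of three independent arrays:

1. the variables $\xi_i+\bar v_i$;
2. the variables $\zeta_i+v_i-\bar v_i$;
3. the variables equal to $W_i+v_i$ when the second alternative is chosen, and to a fixed symbol otherwise.

Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be the values of $\mathcal A$ between these arrays and their versions with $v=0$. Lemma 3.7 gives

$$\mathcal A_1\ge\exp\{-(1+o(1))I(q)V/8\}.$$

For the other two we use Le Cam's inequality $\mathcal A(\mu,\nu)\ge\frac12(\int\sqrt{d\mu\,d\nu})^2$. We also use the bound $\|\sqrt{r(\cdot-\theta)}-\sqrt r\|_2^2\le\theta^2I(r)/4$, and the same bound for $k$. They give

$$\mathcal A_2\ge\tfrac12-o(1),\qquad\mathcal A_3\ge\tfrac12\exp\{-(1+o(1))I(r)V/4\}.$$

The quantity $\mathcal A$ is supermultiplicative under products and does not decrease under a common map. So $2p_n(\delta_n)\ge\mathcal A_1\mathcal A_2\mathcal A_3$, and

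$$-\log p_n(\delta_n)\le\big(I_*(f)+3\gamma+o(1)\big)V/8.$$

Since $\gamma$ is arbitrary, the asymptotic formula follows. For $\delta_n=c(\log n/n)^{1/3}$ it reads $p_n(\delta_n)=n^{-I_*(f)c^3/(3M)+o(1)}$, which proves the last assertion. $\square$

## 5. Numerical examples

*A change of spread.* On $\{-1,0,1\}$, let $P=(\frac18,\frac34,\frac18)$ and $Q=(\frac38,\frac14,\frac38)$. The independent exponent per observation is $-\log(\sqrt3/2)\approx0.144$. Here $L^+=(\frac57,\frac57,3)$, and $L^-$ is its reflection. The exponent under negative dependence is therefore

$$-\min_{0\le\alpha\le1}\log\Big\{\tfrac18\,3^\alpha+\tfrac78\big(\tfrac57\big)^\alpha\Big\}\approx0.045 .$$

*An unbounded loss.* Let $f$ be the standard logistic density and $f_k(x)=f(x)(1+\frac12\sin kx)$. Test $f_k$ against $f_k(\cdot-\theta)$, with $k\to\infty$ along odd multiples of $\pi/\theta$. The mean of $(1-\frac14\sin^2x)^{1/2}$ over a period is about $0.934$, so the independent exponent eventually exceeds $0.06$.

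The distribution functions of $f_k$ converge uniformly to that of $f$. By Lemma 3.3(iv), the exponent under negative dependence tends to the Chernoff information of the logistic shift. This is asymptotic to $\theta^2/24$ as $\theta\to0$, so the ratio of the two exponents is unbounded.

*Cauchy errors.* For the standard Cauchy density, $I(f)=1/2$ and $I_*(f)\approx0.439$ (Feng et al. 2024). These errors have no mean, but (A2) and (A3) hold. The critical radius in Theorem 2.3(ii) is approximately $1.90\,(M\log n/n)^{1/3}$.
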